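# AWARE: Amortized Whitening Across Regimes and the Exact Limits of Weak-Factor Recovery under Arbitrary Noise Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor methods usually separate signal from noise by assuming that the factors are strong, or that the noise covariance is known or structured. We show that structural breaks can replace these assumptions. Consider $T$ Gaussian observations of $p$ series, with $p/T\to c\in(0,1)$. The loadings change across regimes, while the idiosyncratic covariance is constant, unknown and unrestricted. Three regimes with independent loading spaces identify the model, and two do not. Breaks become detectable at the sharp boundary $(T-p)\rho=p$, where $\rho$ is an explicit measure of heterogeneity across regimes. For generic loadings, factor recovery has the same boundary, and we find the exact minimax factor $R^2$ above it. A polynomial-time procedure, AWARE, attains this value without knowing the noise covariance, factor strengths or break dates. The impossibility results cover all procedures, without an invariance restriction. In an example with $m$ regimes, the critical factor strength decays as $m^{-1/4}$. It eventually falls below that of window-wise PCA supplied with the true noise covariance.

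## 1 Introduction

When the loadings of a high-dimensional panel change, the new factors must be learned from one regime. This is hardest when the factors are weak, because a leading principal component may then reflect correlated noise. Whitening helps, but it requires the noise covariance, and one regime cannot distinguish that covariance from the common component.

FLARE (Anonymous, 2027) addresses this difficulty by sharing a learned whitening encoder across windows. Its guarantees concern diagonal rescaling and diverging factor strengths, and they start from an assumed rate for the encoder. This leaves a basic question open: *how weak can the factors be when the whitening must itself be learned, and how accurate can any shared encoder be?*

We answer this question with no restriction on the cross-sectional noise covariance. It has $p(p+1)/2$ free parameters and cannot be estimated consistently when $T\asymp p$. What makes the problem solvable is that the noise law stays fixed while the loadings move. Our contributions are threefold.

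1. We show that three regimes identify the model, and we determine the sharp minimax boundary for detecting any fixed pattern of bounded-rank breaks.
2. We determine the exact minimax accuracy of factor recovery for generic loadings. The upper bound holds for every configuration and every estimator, even one that knows the break dates and strengths.
3. We give an adaptive estimator that attains this accuracy. It solves a linear equation whose solutions are linear transforms of the signal plus noise of constant covariance. Each candidate solution can therefore certify its own accuracy without labels.

**Notations.** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\preceq$ for the semidefinite order. For matrices with $T$ columns, $\langle Y,Y'\rangle_T=\langle Y,Y'\rangle_F/T$, with norm $\|\cdot\|_T$. For a matrix-valued step function $E$ on $(0,1]$, $\operatorname{av}[E]=\int_0^1E$, and $EY$ has columns $E(t/T)y_t$. Scalars added to operators stand for multiples of the identity. "With high probability" (w.h.p.) means with probability tending to one.

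## 2 Related Work

**Breaks, weak factors and whitening.** Work on factor breaks generally relies on factors that dominate the noise (Barigozzi et al., 2018; Duan et al., 2026). Weaker factors are studied by Onatski (2012) and Fan et al. (2024). Leeb & Romanov (2021) analyze whitening with a known or consistently estimated noise covariance. Lam & Yao (2012) allow correlated noise by using serial dependence in the factors, which our model does not have. Identification from changing covariances appears in Rigobon (2003), Cook & Forzani (2008) and von Bünau et al. (2009). These works do not give high-dimensional limits for separating regime-specific factors from unrestricted noise.

**Spiked models with unknown covariance.** For two samples, the spiked Fisher matrix has a known phase transition (Nadakuditi & Silverstein, 2010; Wang & Yao, 2017). Johnstone & Onatski (2020) analyze the likelihood of its eigenvalues under a subcritical rank-one spike. With three or more regimes, the covariances need not be simultaneously diagonalizable. Moreover, bounds for invariant procedures do not automatically give minimax bounds, because the general linear group is not amenable. We overcome this by passing to the triangular group, following Giri & Kiefer (1964), whose locally least favorable weights suggest our prior.

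**Spectral methods for multi-index and multi-view models.** With a known isotropic design, an operator analogous to our $\rho$ governs the message-passing threshold (Troiani et al., 2025). Corresponding spectral methods are studied by Kovačević et al. (2025) and Krzakala et al. (2026), and for multi-view Wigner models by Yang et al. (2026). Single-index models with orthogonal designs are treated by Dudeja et al. (2020) and Maillard et al. (2022). Our two main operators are matrix-valued relatives of the linearized message-passing and Bethe Hessian operators in the latter paper. To our knowledge, the multi-regime minimax boundary, the exact minimax accuracy and its adaptive attainment under unrestricted noise are new.

## 3 AWARE Framework

We first put the model in a canonical form. We then introduce one operator and use it for both detection and recovery.

### 3.1 Problem setup

Let $0=s_0<\dots<s_m=1$ and $\pi_j=s_j-s_{j-1}$. In regime $j$, that is, for $s_{j-1}<t/T\le s_j$, we observe

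$$X_t=\Lambda_jf_t+e_t,\qquad f_t\sim N(0,I_r),\quad e_t\sim N(0,\Sigma_e).\tag{1}$$

All $f_t$ and $e_t$ are independent, and $\Sigma_e\succ0$ is arbitrary. Put $\Sigma_j=\Lambda_j\Lambda_j^\top+\Sigma_e$ and $\bar\Sigma=\sum_j\pi_j\Sigma_j$.

Let $k$ be the dimension of the joint span of the loadings. Whitening by $\bar\Sigma$ and rotating gives

$$\Lambda_j=M\begin{pmatrix}A_j\\0\end{pmatrix},\qquad \Sigma_e=M\begin{pmatrix}\Psi&0\\0&I\end{pmatrix}M^\top,\qquad \Psi=I_k-\sum_j\pi_jA_jA_j^\top\succ0,$$

with $M$ invertible and $A_j\in\mathbb R^{k\times r}$. We call $\vartheta=(s_j,A_j)_j$ the *configuration*. It fixes the break fractions and the signal-to-noise matrices $\Lambda_i^\top\Sigma_e^{-1}\Lambda_j$. As $M$ varies, $\Sigma_e$ ranges over all positive definite matrices.

View $A$ as a step function, and put $B=AA^\top+\Psi$ and $D=B-I$, so that $\operatorname{av}[D]=0$. The $p\times T$ data matrix is

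$$X=M\begin{pmatrix}Z\\\Xi\end{pmatrix},\qquad z_t\sim N(0,B(t/T)),\qquad \operatorname{Cov}(z_t,f_t)=A(t/T),\tag{2}$$

where $\Xi$ is standard Gaussian and independent of $(Z,F)$.

We measure recovery by the trace $R^2$. Let $F_j$ and $\hat F_j$ be the $r$-row matrices of true and estimated factors in regime $j$, and let $\hat\Pi_j$ project onto the row space of $\hat F_j$. Then

$$R_j^2=\|F_j\hat\Pi_j\|_F^2/\|F_j\|_F^2.$$

A configuration is *regular* if every $A_j$ has rank $r$, consecutive $B_j$ differ, and some three regimes have linearly independent loading spaces. It is *irreducible* if the $B_j$ have no common invariant subspace other than $0$ and $\mathbb R^k$. In general, the $B_j$ split orthogonally into irreducible blocks.

### 3.2 Amortized whitening operator

Write $c=\lim p/T$, $\alpha=1-c$ and $\kappa=c/\alpha$. For a symmetric step function $E$, define

$$\mathcal H_E(x)=\operatorname{av}[ExE],\qquad \rho(E)=\|\operatorname{av}[E\otimes E]\|.$$

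Thus $\rho(E)$ is the norm of $\mathcal H_E$ for the Frobenius inner product. Call $E$ *admissible* if $\operatorname{av}[E]=0$ and $\rho(E)<\kappa$. The heterogeneity of the model is

$$\rho:=\rho(D)=\Big\|\sum_j\pi_j\big(\bar\Sigma^{-1/2}\Sigma_j\bar\Sigma^{-1/2}-I\big)^{\otimes2}\Big\|.\tag{3}$$

Let $\mathcal R$ be the row space of $X$, and define

$$\mathsf PY=YX^\top(XX^\top)^{-1}X,\qquad \mathsf K=\mathsf P/c-1.$$

The projector $\mathsf P$ is the Gram matrix of the panel after pooled whitening. It does not depend on $M$. Our procedures look for approximate solutions of $Y=\mathsf KEY$ with $E$ admissible.

### 3.3 Break detector

Lemma B.1 gives constants $C_E$ such that, when there is no break, $\sigma_{\min}(1-\mathsf KE)\ge1/C_E$ w.h.p. Enumerate the admissible functions $E_1,E_2,\dots$ of all matrix sizes that have rational values and jump points. The detector rejects if this inequality fails for some $i\le n(T)$, where $n(T)\to\infty$ sufficiently slowly.

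### 3.4 Self-certified factor readout

Let $\Gamma$ be the largest positive semidefinite solution of the $k\times k$ equation

$$\sum_j\pi_j(B_j^{-1}+\Gamma)^{-1}=(I+\Gamma/\alpha)^{-1}.\tag{4}$$

It exists by Lemma A.2. Define

$$R_j^\star=\frac1r\operatorname{tr}\big[A_j^\top\Gamma(I+B_j\Gamma)^{-1}A_j\big],\tag{5}$$

$$\Phi=(B^{-1}+\Gamma)^{-1},\quad N=(I+\Gamma/\alpha)^{-1/2},\quad E^\star=N^{-1}\Phi N^{-1}-I,\quad a^\star=N\Gamma.$$

For given $(m,r,k)$, let $\mathcal O$ be the open set of regular configurations with $\Gamma\succ0$. For a candidate $\vartheta'\in\mathcal O$, write $E'$ and $a'$ for its $E^\star$ and $a^\star$, and put $\Upsilon'=B'+\Gamma'^{-1}$. A pair $(\vartheta',Y)$ with $Y\in\mathbb R^{k\times T}$ is *$\eta$-feasible* if $\hat Z=a'^{-1}Y$ satisfies

$$\|(1-\mathsf KE')Y\|_T\le\eta,\qquad \sup_s\Big\|\frac1T\sum_{t\le sT}\hat z_t\hat z_t^\top-\int_0^s\Upsilon'\Big\|\le\eta.\tag{6}$$

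**Algorithm 1: AWARE factor recovery**

*Input:* panel $X$; compact $\Theta\subset\mathcal O$; tolerance $\eta$; mesh $\delta$.

1. For each $\vartheta'$ in a $\delta$-net of $\Theta$, compute the span of the $k^2$ bottom right singular vectors of $1-\mathsf KE'$.
2. Search for feasible $Y$ on a $\delta$-net, in $\|\cdot\|_T$, of the bounded part of this span allowed by (6).
3. Among feasible pairs, choose one that maximizes $\sum_jR_j^\star(\vartheta')$.
4. Return its break fractions and $\hat F=A'^\top\Upsilon'^{-1}\hat Z$. Return $\hat F=0$ if no pair is feasible.

For fixed $(\Theta,\eta,\delta)$, both nets have bounded size and the cost is $O(T^3)$.

## 4 Theoretical Guarantees

We state the standing assumption and then treat identification, detection and recovery.

**Assumption 1 (Proportional regime).** *Model (1) holds with a fixed configuration $\vartheta$, and $p/T\to c\in(0,1)$. The invertible matrix $M$ is unrestricted and may vary with $T$. Under the no-break null, the $X_t$ are i.i.d. $N(0,\Sigma)$ with $\Sigma\succ0$ unrestricted.*

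**Proposition 2 (Three regimes identify the noise).** *Suppose three regimes have linearly independent $r$-dimensional loading spaces. Then $(\Sigma_j)_j$ determines $\Sigma_e$ and every $\Lambda_j\Lambda_j^\top$ among models with at most $r$ factors. With only two regimes, whose loading spaces are independent, even those spaces are unidentified.*

**Theorem 3 (Detection boundary).** *Under Assumption 1:*

*(i) Impossibility. If $\rho<\kappa$, every sequence of tests $\varphi$ with $\sup_\Sigma\mathbb E_\Sigma\varphi\to0$ has $\inf_M\mathbb E_{\vartheta,M}\varphi\to0$. The tests may depend on $\vartheta$.*

*(ii) Achievability. The detector of Section 3.3 has size tending to zero uniformly in $\Sigma$. For every $\vartheta$ with $\rho>\kappa$, its power tends to one uniformly in $M$.*

This theorem needs neither regularity nor irreducibility. It covers span-changing breaks, span-preserving breaks, factor births and factor deaths.

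**Theorem 4 (Exact minimax recovery).** *Under Assumption 1:*

*(i) Impossibility. For every configuration, every regime $j$ and every estimator, which may depend on $\vartheta$,*

$$\limsup_{T\to\infty}\ \inf_M\ \mathbb E_{\vartheta,M}R_j^2\le R_j^\star.$$

*(ii) Achievability. There are tuning sequences, depending only on $(m,r,k,c)$, for which Algorithm 1 runs in polynomial time and has the following property. For every regular $\vartheta$ with $\Gamma\succ0$, the estimated break fractions are consistent and $R_j^2\to R_j^\star$ in probability for all $j$, uniformly in $M$.*

*(iii) Phase transition. We have $\Gamma=0$ if and only if $\rho\le\kappa$. We have $\Gamma\succ0$ if and only if every irreducible block has heterogeneity above $\kappa$. If $m\ge3$ and $3r\le k\le mr$, almost every configuration is regular and irreducible.*

In particular, for every regular irreducible configuration and every $c\in(0,1)$,

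$$\boxed{\ \lim_{T\to\infty}\ \sup_{\hat F}\ \inf_M\ \mathbb E R_j^2=R_j^\star,\qquad R_j^\star>0\iff\rho>\frac{c}{1-c}.\ }$$

An oracle that knows all parameters observes $z_t$ exactly. Above the boundary, (5) is the accuracy obtained from $z_t$ plus independent noise of covariance $\Gamma^{-1}$. This $k\times k$ matrix is the entire cost of learning both the loadings and the whitening.

**Corollary 5 (Gain from amortization).** *Take $r=1$ and $m\ge3$ regimes of length $h$, with $p/h\to y\in(0,m-1)$. Suppose $\Lambda_i^\top\Sigma_e^{-1}\Lambda_j$ equals $\lambda$ for $i=j$ and $\lambda\beta$ otherwise, where $0<\beta<1$. Detection and recovery have the same critical strength $\lambda_m$, and*

$$\lambda_m\sim\sqrt{\frac{y}{\beta(1-\beta)}}\;m^{-1/4}\qquad(m\to\infty).$$

## 5 Worked Examples

The following are evaluations of the formulas, not simulations.

**One factor birth.** Let $m=2$, with one factor of strength $\lambda=\Lambda_2^\top\Sigma_e^{-1}\Lambda_2$ in the second regime only. Then $\rho=\pi_1\pi_2\lambda^2/(1+\pi_2\lambda)^2$. With $y_j=c/\pi_j$ and $y_1<1$, the boundary is

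$$\lambda=\frac{y_1+\sqrt{y_1+y_2-y_1y_2}}{1-y_1}.$$

This is the spiked Fisher threshold (Wang & Yao, 2017). Theorem 3 shows that non-invariant tests cannot improve it in the minimax sense.

**Many regimes.** Window-wise PCA, given the true $\Sigma_e$ and the break dates, needs $\lambda>\sqrt y$ (Benaych-Georges & Nadakuditi, 2012). In Corollary 5, take $y=1$, $\beta=1/2$, $m=100$ and $\lambda=0.8$. That oracle version of PCA has limiting $R^2$ equal to zero. Formula (8) gives $\rho\approx0.0122>\kappa=1/99$, so AWARE has positive limiting $R^2$ in every regime, whatever the noise covariance.

## 6 Conclusion

Loading breaks make weak factors recoverable under unrestricted cross-sectional noise, and (3)–(5) give the exact limits. The analysis is retrospective. It assumes independent Gaussian observations and a noise covariance that does not break. The estimator needs $(m,r,k)$, and its grid is exponential in the number of configuration parameters. We do not settle testing at $\rho=\kappa$. We also do not prove that a nonzero value of (5) is attained for irregular configurations, or for reducible ones with singular $\Gamma$.

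## A Technical Details

### A.1 Identification

**Lemma A.1.** *Let $L_1,L_2,L_3\succeq0$ have rank $r$ and linearly independent ranges $\mathcal S_j$. If $G$ is symmetric and each $L_j'=L_j+G$ has rank at most $r$, then $G=0$.*

*Proof.* For $j=2,3$, the matrix $L_1'-L_j'=L_1-L_j$ has range $\mathcal S_1\oplus\mathcal S_j$. This range lies in $\operatorname{col}L_1'+\operatorname{col}L_j'$, so the two spaces are equal by dimension. Hence

$$\operatorname{col}L_1'\subset(\mathcal S_1+\mathcal S_2)\cap(\mathcal S_1+\mathcal S_3)=\mathcal S_1.$$

Thus $\operatorname{col}G\subset\mathcal S_1$. By symmetry $\operatorname{col}G\subset\mathcal S_2$, so $G=0$. ∎

*Proof of Proposition 2.* For the first claim, apply the lemma to the difference of two candidate noise covariances. With two regimes, set

$$\Lambda_1'=\Lambda_1\cosh u+\Lambda_2\sinh u,\qquad \Lambda_2'=\Lambda_1\sinh u+\Lambda_2\cosh u.$$

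This preserves $\Lambda_1\Lambda_1^\top-\Lambda_2\Lambda_2^\top$. For small $u\neq0$, the matrix $\Sigma_e'=\Sigma_1-\Lambda_1'\Lambda_1'^\top$ is positive definite. The new model has the same law and different loading spaces. ∎

### A.2 The fixed point

The map $\mathcal H_E$ is self-adjoint and completely positive. Hence $\rho(E)$ is an eigenvalue with a nonzero eigenvector $x\succeq0$ (Evans & Høegh-Krohn, 1978). The kernel of $x$ is invariant under all values of $E$, so $x\succ0$ when $E$ is irreducible. Taking diagonal blocks of $x$ shows that $\rho(E_1\oplus E_2)=\max_i\rho(E_i)$.

**Lemma A.2.** *Equation (4) has a largest solution $\Gamma\succeq0$. It is block diagonal along any irreducible decomposition and is left-continuous in $c$. Moreover:*

*(a) If $\Gamma\succ0$, then $E^\star$ is admissible. Such configurations form an open set, on which $\Gamma$ is continuous.*

*(b) On an irreducible block, $\Gamma\succ0$ if the heterogeneity exceeds $\kappa$, and $\Gamma=0$ otherwise.*

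*Consequently, $E^\star$ is admissible unless some block has heterogeneity exactly $\kappa$.*

*Proof.* Equation (4) says $\Gamma=\mathcal T(\Gamma)$, where

$$\mathcal T(G)=\alpha\big(\operatorname{av}[(B^{-1}+G)^{-1}]^{-1}-I\big).$$

For a positive definite step function $C$,

$$u^\top\operatorname{av}[C^{-1}]^{-1}u=\min\{\operatorname{av}[v^\top Cv]:\operatorname{av}[v]=u\}.$$

So $\mathcal T$ is monotone and concave. It satisfies $\mathcal T(0)=0$ and $\mathcal T(G)\preceq\alpha G+cG_0$, where $G_0=(\operatorname{av}[B^{-1}]-I)/\kappa$. The iterates from $G_0$ therefore decrease to a fixed point $\Gamma$, which dominates every $G$ with $0\preceq G\preceq\mathcal T(G)$. These iterates are block diagonal.

The map $\mathcal T$ increases with $\alpha$. As $c'\uparrow c$, the matrices $\Gamma(c')$ therefore decrease to a fixed point that dominates $\Gamma(c)$, and hence equals it.

(a) The derivative at a fixed point is $\mathcal T'(\Gamma)x=\alpha N^{-2}\operatorname{av}[\Phi x\Phi]N^{-2}$. Conjugation by $x\mapsto NxN$ turns it into $\alpha(1+\mathcal H_{E^\star})$. Its spectral radius is therefore below one exactly when $\rho(E^\star)<\kappa$.

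Using $\Phi\Gamma\Phi=\Phi-\Phi B^{-1}\Phi$, we obtain

$$\Gamma-\mathcal T'(\Gamma)\Gamma=\alpha\operatorname{av}[J^\top BJ],\qquad J=B^{-1}\Phi N^{-2}-I.\tag{7}$$

If $Ju\equiv0$, then $\Gamma Bu\equiv\Gamma u/\alpha$, and averaging gives $\Gamma u=0$. Thus (7) is positive definite at every positive definite fixed point. The positive map $\mathcal T'$ then has spectral radius below one there.

Any such fixed point $G$ equals $\Gamma$, because concavity gives $0\preceq\Gamma-G\preceq\mathcal T'(G)(\Gamma-G)$, which can be iterated. The implicit function theorem now gives openness and continuity.

(b) Suppose $\Gamma u=0$. Then (4) gives $\operatorname{av}[u^\top(B-\Phi)u]=0$. Since $B-\Phi=\Phi\Gamma B\succeq0$, we get $\Gamma B_ju=0$ for all $j$. So $\ker\Gamma$ is invariant, and either $\Gamma=0$ or $\Gamma\succ0$.

If $\rho>\kappa$, the Perron eigenvector $x\succ0$ satisfies $\mathcal T'(0)x\succ x$. Hence $\Gamma\succeq\varepsilon x$ for small $\varepsilon$. Conversely, if $\Gamma\succ0$, then (7) and concavity give $t\Gamma\prec\mathcal T(t\Gamma)\preceq t\mathcal T'(0)\Gamma$ for $t$ slightly below one. This forces $\rho>\kappa$.

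The last assertion follows because $E^\star=D$ on blocks where $\Gamma=0$. ∎

*Proof of Theorem 4(iii).* Lemma A.2 gives the first two claims. When $m\ge3$ and $3r\le k\le mr$, almost every configuration has the following properties:

- It is regular and its loadings span $\mathbb R^k$.
- Each $A_jA_j^\top$ has simple nonzero eigenvalues.
- The corresponding eigenvectors from different regimes are never orthogonal.

Let $O$ be the reflection in a common invariant subspace of the $B_j$. Then $OA_jA_j^\top O-A_jA_j^\top=\Psi-O\Psi O$ for all $j$, and this matrix vanishes by Lemma A.1. So each of the above eigenvectors is an eigenvector of $O$. Non-orthogonality forces a common sign, and $O=\pm I$. ∎

*Proof of Corollary 5.* The configuration has the three properties just listed. Its signal-to-noise Gram matrix $G$ has eigenvalue $g_0=\lambda(1+(m-1)\beta)$ on $\mathbf 1$ and $g_1=\lambda(1-\beta)$ on $\mathbf 1^\perp$. Put $b_i=g_i/(m+g_i)$.

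We may take $A_j$ to be column $j$ of $V=(I+G/m)^{-1/2}G^{1/2}$. Then

$$\mathcal H_D(x)=V\big[\operatorname{diag}(VxV)/m-VxV/m^2\big]V.$$

Averaging over permutations shows that a Perron eigenvector can be taken scalar on $\mathbf 1$ and on $\mathbf 1^\perp$. On these two scalars, $\mathcal H_D$ has matrix $\begin{pmatrix}0&(m-1)b_0b_1\\b_0b_1&(m-2)b_1^2\end{pmatrix}$. Therefore

$$\rho=\frac{b_1}2\Big[(m-2)b_1+\sqrt{(m-2)^2b_1^2+4(m-1)b_0^2}\Big].\tag{8}$$

This increases with $\lambda$ from $0$ to $m-1$, so it crosses $\kappa=y/(m-y)$ once. At $\lambda=\ell m^{-1/4}$, we have $m\rho\to\ell^2\beta(1-\beta)$ and $m\kappa\to y$. ∎

## B Technical Proofs

Sections B.1–B.3 analyze $1-\mathsf KE$ and prove achievability. Section B.4 proves impossibility for procedures that see only $\mathcal R$, and Section B.5 removes that restriction. Constants $C$ may change between lines.

### B.1 The operator under the null

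We use one external random-matrix result.

**Strong asymptotic freeness.** *Let $\mathsf P_0$ be a uniformly random projector on $\mathbb R^T$ of rank $cT+o(T)$. Fix a finite partition of $(0,1]$ into intervals, and take the corresponding diagonal projectors. For every matrix-coefficient polynomial in these operators, the normalized trace and the operator norm converge in probability. The limits are those in the reduced free product of the algebra of a trace-$c$ projection and the algebra of step functions.*

Trace convergence is due to Collins & Śniady (2006). Norm convergence follows from the theorem for GOE and deterministic matrices in Fan et al. (2021, Section 4.2). Indeed, take an off-diagonal block $G$ of a larger GOE matrix. Its nonzero singular values stay away from zero, so $\mathsf P_0$ is w.h.p. a fixed continuous function of $G^\top G$. Matrix coefficients are covered by Male (2012, Proposition 7.3).

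Put $\mathsf K_0=\mathsf P_0/c-1$. Its limit $\mathsf k$ has trace zero and second moment $1/\kappa$.

**Lemma B.1.** *Let $E$ be admissible and of size $l\times l$. There are $C_E<\infty$ and $\theta<1$ such that, w.h.p., $\|(\mathsf K_0E)^n\|\le C_E\theta^n$ for all $n$ and $\|(1-\mathsf K_0E)^{-1}\|\le C_E$. For fixed $(c,l)$, the constants are uniform when $\|E\|_\infty$ is bounded and $\rho(E)$ is bounded away from $\kappa$.*

*Proof.* We use the decomposition behind the Haagerup inequality for free products (Ricard & Xu, 2006). On the free-product Hilbert space, let $\Pi_i$ project onto words that begin in algebra $i$. A centered element $x$ of that algebra is the sum of

$$x^+=\Pi_ix(1-\Pi_i),\qquad x^0=\Pi_ix\Pi_i,\qquad x^-=(1-\Pi_i)x\Pi_i.$$

Expand $(\mathsf kE)^n$ accordingly. Since $\Pi_1\Pi_2=0$, a letter of type $0$ or $-$ can be followed only by one of type $-$. So there are at most $9n$ nonzero terms, each of the form

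$$(\mathsf k^+E^+)^b\,(\text{one pair})\,(\mathsf k^-E^-)^{n-1-b}.$$

For a constant matrix $x\succeq0$, we have $(E^+)^*xE^+\preceq\mathcal H_E(x)$ and $(\mathsf k^+)^*x\mathsf k^+\preceq x/\kappa$. A string of $b$ creation pairs, in either order, therefore has squared norm at most $\kappa^{-b}\|\mathcal H_E^b(I)\|\le\sqrt l\,(\rho(E)/\kappa)^b$. Annihilation strings are their adjoints. Thus

$$\|(\mathsf kE)^n\|\le9n\sqrt l\,c^{-1}\|E\|_\infty(\rho(E)/\kappa)^{(n-1)/2}.$$

Choose $n_0$ so that the right side is at most $1/4$. Then $\|(\mathsf K_0E)^{n_0}\|\le1/2$ w.h.p. Submultiplicativity and the Neumann series finish the proof. ∎

### B.2 The operator under breaks

From now on, $\mathsf P_0$ projects onto the row space of $\Xi$, so it is independent of $(Z,F)$. Write $[Y,Y']=G$ if

$$\sup_s\Big\|\frac1T\sum_{t\le sT}y_ty_t'^\top-\int_0^sG\Big\|\to0\quad\text{in probability}.$$

For an admissible $k\times k$ function $E$ and $a\in\mathbb R^{k\times k}$, put

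$$\zeta(a)=(1-\mathsf K_0E)^{-1}\mathsf K_0(E-\kappa)aZ,\qquad Y(a)=aZ+\zeta(a),$$

$$\mathcal G_E(a)=a-\kappa^{-1}\operatorname{av}[EaD].$$

**Lemma B.2 (Structure of approximate solutions).**

*(a) We have $[\zeta(a),Z]=0$ and $[\zeta(a),F]=0$. Also, $[\zeta(a),\zeta(b)]$ is the constant matrix $S(a,b)$ that solves*

$$\kappa S-\mathcal H_E(S)=\operatorname{av}[(E-\kappa)aBb^\top(E-\kappa)].\tag{9}$$

*(b) W.h.p., for every $Y$ there is an $a$ with $\|Y-Y(a)\|_T\le C_E\|(1-\mathsf KE)Y\|_T$. All but $k^2$ singular values of $1-\mathsf KE$ are at least $1/C_E$.*

*(c) We have $\|(1-\mathsf KE)Y(a)\|_T\to\alpha^{-1/2}\|\mathcal G_E(a)\|_F$ in probability.*

*For fixed $E$, convergence is simultaneous over bounded $a,b$ and uniform over $\vartheta$ in compact sets.*

*Proof.* Let $\mathsf U,\mathsf V$ be polynomials in $\mathsf K_0$ and step functions, with limits $\mathsf u,\mathsf v$. Given $\mathsf P_0$, the normalized partial cross-products of $\mathsf UZ$ and $\mathsf VZ$ are Gaussian quadratic forms with variance $O(1/T)$. Their means are normalized traces. Hence

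$$[\mathsf UZ,\mathsf VZ]=\mathbb D(\mathsf uB\mathsf v^*),$$

where $\mathbb D$ is the trace-preserving conditional expectation onto step functions.

Uniformity in $s$ follows from a finite grid and Cauchy–Schwarz. Uniformity in $\vartheta$ follows because the means are Lipschitz in $B$ for the empirical $L^1$ norm. Bilinearity handles $a$ and $b$. Lemma B.1 allows termwise use of Neumann series.

(a) By freeness, $\mathbb D$ annihilates every alternating product of centered elements that contains a letter from the algebra of $\mathsf k$. This gives $[\zeta(a),Z]=0$. We can write

$$F=A^\top B^{-1}Z+F^\perp,\tag{10}$$

where $F^\perp$ has independent centered Gaussian columns and is independent of $(Z,\Xi)$. So $[\zeta(a),F]=0$ as well.

For a step function $G$ with mean $\bar G$, write

$$\mathsf kG\mathsf k=\mathsf k(G-\bar G)\mathsf k+\bar G(\mathsf k^2-\kappa^{-1})+\kappa^{-1}\bar G.$$

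Inside $(\mathsf kE)^n\cdots(E\mathsf k)^{n'}$, the first two terms give alternating centered products. Induction yields

$$\mathbb D\big((\mathsf kE)^n\mathsf kG\mathsf k(E\mathsf k)^{n'}\big)=\mathbf 1_{\{n=n'\}}\,\kappa^{-n-1}\mathcal H_E^n(\bar G).$$

Summing over $n,n'$ with $G=(E-\kappa)aBb^\top(E-\kappa)$ gives (9).

(b) Let $\tilde Z=(1-\kappa\mathsf K_0)Z=(1-\mathsf P_0)Z/\alpha$. Then $(1-\mathsf K_0E)Y(a)=a\tilde Z$, and $\mathsf P-\mathsf P_0$ projects onto the row space of $\tilde Z$. Therefore

$$(1-\mathsf KE)Y=(1-\mathsf K_0E)Y-b(Y)\tilde Z,\qquad b(Y)=c^{-1}(EY)\tilde Z^\top(\tilde Z\tilde Z^\top)^{-1}.$$

Take $a=b(Y)$ and apply Lemma B.1. The claim about singular values holds because the last term is an operator of rank at most $k^2$.

(c) We have $\tilde Z\tilde Z^\top/T\to I/\alpha$. The same vanishing rule gives

$$\mathbb D\big((1-\kappa\mathsf k)E(1-\mathsf kE)^{-1}(1-\kappa\mathsf k)\big)=E.$$

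Hence $b(Y(a))\to\kappa^{-1}\operatorname{av}[EaB]=\kappa^{-1}\operatorname{av}[EaD]$. The residual equals $(a-b(Y(a)))\tilde Z$, which proves (c). ∎

Part (a) also implies that, w.h.p.,

$$\tfrac12\|a\|_F\le\|Y(a)\|_T\le C\|a\|_F\quad\text{for all }a.\tag{11}$$

**Lemma B.3 (The optimal weight).** *Suppose $E^\star$ is admissible, and take $E=E^\star$. Then $\mathcal G_E(a^\star)=0$, and $S(a,a^\star)=aN$ for every $a\in\ker\mathcal G_E$.*

*Proof.* The identities $B\Gamma\Phi=B-\Phi$, $\Gamma/\alpha=N^{-2}-I$ and $1+\kappa=1/\alpha$ give

$$B\Gamma N(E-\kappa)=DN-NE.$$

Averaging and transposing proves the first claim. For $a\in\ker\mathcal G_E$ and $b=a^\star$, the right side of (9) is

$$\operatorname{av}[(E-\kappa)a(DN-NE)]=\kappa aN-\mathcal H_E(aN).$$

Since $\kappa-\mathcal H_E$ is invertible, $S=aN$. ∎

### B.3 Achievability

*Proof of Theorem 3(ii).* Under the null, $\mathsf P$ is uniformly distributed whatever $\Sigma$ is. By Lemma B.1, each fixed $E_i$ causes rejection with vanishing probability. A sufficiently slow $n(T)$ therefore gives vanishing size.

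Suppose $\rho>\kappa$, and put $E^\circ=\kappa D/\rho$. It is admissible because $\rho(E^\circ)=\kappa^2/\rho$. A Perron eigenvector $a$ of $\mathcal H_D$ satisfies $\mathcal G_{E^\circ}(a)=0$.

Take enumerated functions $E_i$ that converge boundedly in $L^2$ to $E^\circ$. Then $\mathcal G_{E_i}(a)\to0$ while $C_{E_i}$ stays bounded. By Lemma B.2(c) and (11), one fixed $E_i$ causes rejection w.h.p. The law of $\mathsf P$ does not involve $M$. ∎

*Proof of Theorem 4(ii).* Fix a compact $\Theta\subset\mathcal O$. All constants below depend only on $\Theta$ and $c$, and all probability statements are uniform over true configurations $\vartheta\in\Theta$.

*Step 1: a candidate near the truth is feasible.* For a net point $\vartheta'$, construct $Y(a')$ from $E'$. By Lemma B.2, the limits of the two quantities in (6) are continuous functions of $(\vartheta,\vartheta')$. They vanish at $\vartheta'=\vartheta$, since Lemma B.3 gives $\mathcal G_{E^\star}(a^\star)=0$ and

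$$[Y(a^\star),Y(a^\star)]=a^\star(B+\Gamma^{-1})a^{\star\top}.$$

By Lemma B.2(b), a vector with small residual is close to the singular space searched by the algorithm. So for each $\eta$ and all sufficiently small $\delta$, w.h.p. the algorithm finds a feasible pair with $\vartheta'$ within $\delta$ of $\vartheta$.

*Step 2: every feasible pair has the accuracy it claims.* Let $(\vartheta',Y)$ be feasible, with $\vartheta'$ in the finite net. Lemma B.2(b) and (11) give a bounded $a$ with $\|Y-Y(a)\|_T\le C\eta$. Put $x=a'^{-1}a$.

By Lemma B.2(a), the normalized partial sums of $\hat z_tf_t^\top$ are within $C\eta$ of $\int_0^sxA$. Those of $\hat z_t\hat z_t^\top$ are within $C\eta$ of the integral of $xAA^\top x^\top$ plus a bounded constant matrix. Comparing with (6) gives a bounded constant matrix $G$ such that

$$\sup_s\Big\|\int_0^s\big(xAA^\top x^\top-A'A'^\top-G\big)\Big\|\le C\eta.\tag{12}$$

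Consider (12) with $\eta=0$. The function $A'A'^\top$ has $m-1$ jumps, while $xAA^\top x^\top$ can jump only at the $m-1$ true fractions. So the fractions coincide. Lemma A.1 then gives $G=0$, and hence $xA_j=A_j'O_j$ with $O_j$ orthogonal. By compactness, these conclusions hold for positive $\eta$ up to errors $o_\eta(1)$ that vanish uniformly as $\eta\to0$.

Put $\Omega_j=A_j'^\top\Upsilon_j'^{-1}A_j'$, which is uniformly positive definite. On the true regime $j$,

$$\frac{\hat F_j\hat F_j^\top}{\pi_jT}=\Omega_j+o_\eta(1),\qquad \frac{\hat F_jF_j^\top}{\pi_jT}=\Omega_jO_j+o_\eta(1).$$

The short intervals where the two partitions disagree are controlled by (6) and Cauchy–Schwarz. Since $F_jF_j^\top/(\pi_jT)\to I$, we conclude that w.h.p.

$$R_j^2=\operatorname{tr}(\Omega_j)/r+o_\eta(1)=R_j^\star(\vartheta')+o_\eta(1).$$

*Step 3: selection.* Given $\varepsilon>0$, choose $\eta$ and then $\delta$ small. Steps 1 and 2 show that w.h.p. the selected fractions are accurate to $\varepsilon$ and $\sum_jR_j^2\ge\sum_jR_j^\star(\vartheta)-\varepsilon$.

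Let $\Theta$ exhaust $\mathcal O$ and let $\varepsilon\to0$, slowly enough that the failure probabilities vanish and the nets have total size at most $T$. The uniformity above makes this choice independent of $\vartheta$. Lemma B.4 gives $R_j^2\le R_j^\star+o_P(1)$ for each $j$, so each $R_j^2$ converges to $R_j^\star$. Finally, the law of $(\mathsf P,F)$ does not involve $M$. ∎

### B.4 Impossibility given the row space

Let $\mathcal R^k$ be the space of $k\times T$ matrices with rows in $\mathcal R$. Given $\mathcal R$, the density of $Z$ on this space is

$$\pi(Z)\propto\det(ZZ^\top)^{(T-p)/2}\exp\big(-\tfrac12\langle Z,B^{-1}Z\rangle_F\big).$$

To see this, first take $B\equiv I$. Given $\mathcal R$, the matrix $Z$ is then rotation invariant within $\mathcal R$, and $ZZ^\top$ has the Wishart law $W_k(T,I)$. The ratio of the $W_k(T,I)$ and $W_k(p,I)$ densities gives the determinant. For general $B$, multiply by the Gaussian likelihood ratio of $Z$.

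The score of this density is

$$\nabla=-HZ+\Delta Z,\qquad H=\mathsf P(B^{-1}-\alpha)\mathsf P,\qquad \Delta=(T-p)(ZZ^\top)^{-1}-\alpha I=o_P(1).$$

For large $T$, the density is twice continuously differentiable. Integration by parts gives, for all $v\in\mathcal R^k$,

$$\mathbb E[\langle v,\nabla\rangle_F^2\mid\mathcal R]=-\mathbb E[\partial_v^2\log\pi\mid\mathcal R]\le\mathcal I\,\|v\|_F^2,\tag{13}$$

where $\mathcal I=C+CT\,\mathbb E[\|(ZZ^\top)^{-1}\|\mid\mathcal R]$. Inverse Wishart moments give $\mathcal I=O_P(1)$.

We next connect $H$ to the operator of Section B.2. We have $(\mathsf P-\alpha)\mathsf K=\alpha$ and $B^{-1}-\alpha=\Phi^{-1}-\alpha N^{-2}$. For $W=\Phi N^{-1}Y$, these give

$$(\mathsf P-\alpha)(1-\mathsf KE^\star)Y=N\mathsf P(B^{-1}-\alpha)W-\alpha N^{-1}(1-\mathsf P)W.\tag{14}$$

The two terms on the right are orthogonal, and $\mathsf P-\alpha$ has a bounded inverse.

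**Lemma B.4.** *Every randomized estimator based on $\mathcal R$ satisfies $R_j^2\le R_j^\star+o_P(1)$.*

*Proof.* First suppose that $E^\star$ is admissible. Take $E=E^\star$ and put $W^\star=\Phi N^{-1}Y(a^\star)$. Then

$$Z-W^\star=\Phi\big(B^{-1}Z-N^{-1}\zeta(a^\star)\big).$$

Lemmas B.2 and B.3 give

$$[Y(a),Z-W^\star]=\big(a-S(a,a^\star)N^{-1}\big)\Phi=0\qquad(a\in\ker\mathcal G_E).\tag{15}$$

In particular, $[W^\star,W^\star]=[W^\star,Z]=\Phi\Gamma B$. By (14) and Lemma B.2(c), both $\|(1-\mathsf P)W^\star\|_T$ and $\|HW^\star\|_T$ are $o_P(1)$.

We claim that every randomized function $u$ of $\mathcal R$ with $\|u\|_T\le1$ satisfies

$$\langle u,Z-W^\star\rangle_T=o_P(1).\tag{16}$$

We may assume $u\in\mathcal R^k$. Fix $\eta>0$ and split $u$ along the spectrum of $H$:

$$u=u_0+Hv,\qquad \|u_0\|_T\le1,\quad\|Hu_0\|_T\le\eta,\quad\|v\|_T\le1/\eta.$$

By (13), $\langle Hv,Z\rangle_T=\langle v,\Delta Z-\nabla\rangle_T=o_P(1)$. Also $\langle Hv,W^\star\rangle_T=o_P(1)$.

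By (14), $Y_0=N\Phi^{-1}u_0$ has residual at most $C\eta$. Lemma B.2(b,c) and (11) place $Y_0$ within $C\eta+o_P(1)$ of some $Y(a)$, with $a$ bounded and in $\ker\mathcal G_E$. So (15) gives $|\langle u_0,Z-W^\star\rangle_T|\le C\eta+o_P(1)$. Letting $\eta\to0$ proves (16).

Apply (16) to matrices with one nonzero row, equal to $\sqrt T$ times a vector from an orthonormal basis of the row space of $\hat F_j$. Together with (10) and $\|F_j^\perp\hat\Pi_j\|_F=O_P(1)$, this gives

$$\|F_j\hat\Pi_j\|_F\le\|A_j^\top B_j^{-1}W_j^\star\|_F+o_P(\sqrt T).$$

The square of the right side, divided by $\pi_jT$, tends to $\operatorname{tr}(A_j^\top B_j^{-1}\Phi_j\Gamma A_j)=rR_j^\star$. This proves the bound.

By Lemma A.2, at most $k$ values of $c$ remain. At such a value, $\mathcal R$ can be simulated from the experiment with ratio $c'<c$ by adjoining independent Gaussian rows. Apply the bound at $c'$ and use left-continuity of $\Gamma$. ∎

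Write $\mu_T\triangleleft\nu_T$ for contiguity: events of vanishing $\nu_T$-probability have vanishing $\mu_T$-probability.

**Lemma B.5.** *If $\rho<\kappa$, the law of $\mathcal R$ under $\vartheta$ is contiguous to the uniform law.*

*Proof.* Here $\Gamma=0$, $E^\star=D$ and $\mathcal G_D$ is invertible. By (14), (11) and Lemma B.2(b,c), w.h.p. $\|H^{-1}\|\le C$ on $\mathcal R^k$. On this event, put

$$\mu^2=\sup_{v\in\mathcal R^k,\ \|v\|_F=1}\mathbb E\big[\langle v,Z\rangle_F^2\,\mathbf 1_{\{\|\Delta\|\le\delta\}}\mid\mathcal R\big]<\infty.$$

Use $\langle v,Z\rangle_F=\langle H^{-1}v,\Delta Z-\nabla\rangle_F$ and expand $\Delta$ into its $k^2$ entries. Then (13) gives $\mu\le C\mathcal I^{1/2}+Ck^2\delta\mu$. For a small fixed $\delta$, it follows that $\mu=O_P(1)$.

Let $Z'$ be a second, conditionally independent draw from $\pi$. The bound on $\mu$ gives $ZZ'^\top=O_P(\sqrt T)$, and hence

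$$q:=(ZZ^\top)^{-1/2}ZZ'^\top(Z'Z'^\top)^{-1/2}=O_P(T^{-1/2}).$$

Let $\mathbb E_0$ refer to $B\equiv I$, and let $w(Z)$ be the likelihood ratio of $Z$. The likelihood ratio of $\mathcal R$ is $\mathcal L=\mathbb E_0[w(Z)\mid\mathcal R]$. For $\mathcal A=\{\|q\|\le b/\sqrt T\}$,

$$\mathbb E_\vartheta[\mathcal L\mathbf 1_{\mathcal A}]=\mathbb E_0[w(Z)w(Z')\mathbf 1_{\mathcal A}].\tag{17}$$

On the right, $Z$ and $Z'$ are conditionally independent given $\mathcal R$. Their joint law is rotation invariant and their Gram matrices are independent Wisharts. Independently of these, $q$ is a $k\times k$ corner of a Haar matrix in $O(p)$. An unconditionally independent pair has the same description with $O(T)$.

The corner density for $O(n)$ is $c_n\det(I-qq^\top)^{(n-2k-1)/2}$, with $c_n\sim(n/2\pi)^{k^2/2}$. The ratio of the two laws is therefore at most $C(b)$ on $\mathcal A$. Since $\mathbb E_0w=1$, (17) is at most $C(b)$. Thus $\mathcal L=O_P(1)$ under $\vartheta$, which implies contiguity. ∎

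### B.5 From the row space to all procedures

Let $Q^{\rm u}\in\mathbb R^{p\times T}$ have as rows a uniformly random orthonormal basis of $\mathcal R$.

**Lemma B.6 (Least favorable noise).** *There are a prior on $M$ and a random lower-triangular matrix $L$, independent of $(F,Z,Q^{\rm u})$, such that*

$$\operatorname{Law}(F,X)\triangleleft\operatorname{Law}(F,LQ^{\rm u}).$$

*Under the null with random $\Sigma=LL^\top$, the laws of $X$ and $LQ^{\rm u}$ differ by $o(1)$ in total variation.*

*Proof.* *Step 1: the prior.* Put

$$g_i=\frac{T(p-i)}{p(T-i)},\qquad \sigma_i^2=g_{i-1}-g_i\asymp\frac1T.$$

Then

$$\sum_{i=1}^p\sigma_i^2=1,\qquad (T-i+1)\sigma_i^2+\sum_{l>i}\sigma_l^2=\frac Tp.\tag{18}$$

Let $U\in\mathbb R^{p\times k}$ have independent rows $U_i\sim N(0,\sigma_i^2I_k)$. Let $U_\perp$ be an orthonormal basis of $(\operatorname{col}U)^\perp$. Take

$$M=L\,[\,U(U^\top U)^{-1},\ U_\perp\,],$$

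where $L$ is independent of all other variables and is chosen in Step 4.

Put $X^\circ=L^{-1}X$, so that $U^\top X^\circ=Z$. Write its Gram–Schmidt decomposition as $X^\circ=L^\circ Q$, and set

$$V=QZ^\top=L^{\circ\top}U,\qquad V^{\rm u}=Q^{\rm u}Z^\top.$$

*Step 2: $V$ is nearly spherical in an auxiliary model.* Suppose temporarily that, given $U$, the columns of $Z$ are i.i.d. $N(0,U^\top U)$. Then $X^\circ$ is standard Gaussian and independent of $U$. By Bartlett's decomposition, $L^\circ$ has independent entries, with $(L_{ii}^\circ)^2\sim\chi^2_{T-i+1}$ and standard normals below the diagonal.

Given $L^\circ_{ii}$ and $(U_l,V_l)_{l>i}$, row $V_i$ is centered Gaussian with covariance

$$C_i=(L^\circ_{ii})^2\sigma_i^2I+\sum_{l>i}U_lU_l^\top.$$

By (18), $\mathbb EC_i=(T/p)I$. Uniformly in $i$, we have $\mathbb E\|C_i-\mathbb EC_i\|^4=O(T^{-2})$ and $\mathbb E\|C_i^{-1}\|^2=O(1)$.

The inequality $x-1-\log x\le(x-1)^2/x$ and Cauchy–Schwarz bound the expected Kullback–Leibler divergence of this row from $N(0,(T/p)I)$ by $O(1/T)$. By the chain rule and convexity, $V$ has bounded divergence from the law with i.i.d. $N(0,T/p)$ entries. It is therefore contiguous to that law.

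*Step 3: return to the true model.* A fixed-size Wishart matrix, centered and scaled, converges in total variation to a nondegenerate Gaussian. This follows from its density, Stirling's formula and Scheffé's lemma. In the true model, $ZZ^\top$ is a sum of $m$ independent Wisharts and has mean $TI+O(1)$. Hence the laws

$$\operatorname{Law}(ZZ^\top),\qquad W_k(T,I),\qquad (T/p)\,W_k(p,I)$$

are mutually contiguous.

Moreover, $U^\top U=I+O_P(T^{-1/2})$. The conditional divergence of $W_k(T,I)$ from $W_k(T,U^\top U)$ is therefore $O_P(1)$. So the true law of $(U,ZZ^\top)$ is contiguous to its auxiliary law. By rotation invariance of $\Xi$, the law of $V$ given $(U,ZZ^\top)$ is the same in both models. Thus

$$\operatorname{Law}(V)\ \triangleleft\ \operatorname{Law}_{\rm aux}(V)\ \triangleleft\ N(0,T/p)^{\otimes pk}\ \triangleleft\ \operatorname{Law}(V^{\rm u}).$$

The last relation holds because both laws are invariant under $O(p)$ and their Gram matrices have mutually contiguous laws.

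Given $V$, the matrix $Z$ has its original law conditioned on $ZZ^\top=V^\top V$. Given $(Z,V)$, the matrix $Q$ is uniform on

$$\{Q:QQ^\top=I,\ V^\top Q=Z\},$$

because the orthogonal maps that fix $Z$ act transitively on this set. The same two statements hold for $(V^{\rm u},Q^{\rm u})$. Hence $\operatorname{Law}(Z,Q)\triangleleft\operatorname{Law}(Z,Q^{\rm u})$. We may append $F$, which in both cases is drawn given $Z$ alone.

*Step 4: remove the triangular factor.* The lower-triangular group with positive diagonal is solvable, hence amenable. By Reiter's condition, it has random elements $L_n$ such that

$$\|\operatorname{Law}(L_ng)-\operatorname{Law}(L_n)\|_{\rm TV}\to0\quad\text{for every }g.$$

For fixed $T$, dominated convergence lets us choose $L=L_n$ so that $(F,LL^\circ Q)$ and $(F,LQ)$ differ by at most $1/T$ in total variation. We can require the same bound under the null, where $X^\circ$ is standard Gaussian and $Q$ is already uniform. ∎

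*Proof of Theorem 3(i).* By Lemma B.6, a test of vanishing size has $\mathbb E\varphi(LQ^{\rm u})\to0$ under the null. Since $LQ^{\rm u}$ is a randomized function of $\mathcal R$, Lemma B.5 gives the same limit under $\vartheta$. By Lemma B.6 again, the power averaged over the prior on $M$ tends to zero. So does its infimum over $M$. ∎

*Proof of Theorem 4(i).* For any estimator, $\hat F(LQ^{\rm u})$ is a randomized function of $\mathcal R$. By Lemma B.4, its accuracy exceeds $R_j^\star+\varepsilon$ with vanishing probability. Lemma B.6 transfers this to $\hat F(X)$ under the prior on $M$. Since $0\le R_j^2\le1$, the prior mean of $R_j^2$ is at most $R_j^\star+o(1)$. The infimum over $M$ is no larger. ∎
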